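# The Price of Regularizing Logical Constraints over 0/1 Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems with logical constraints "$x=0$ if $z=0$" can be solved by imposing a big-$M$ or ridge regularizer and applying outer approximation. We ask how much difficulty the regularizer itself can create. We consider fixed-charge problems with nonnegative costs over a scaled 0/1 polytope in $\mathbb R^n$, such as shortest path problems, for which one natural big-$M$ cut certifies the optimum. With a ridge term, and cuts strengthened by the natural variable bound, the worst-case ratio between the regularized optimum and the best bound from $(en/K)^K$ cuts is $\Theta((n/K)^{1/4})$. The lower bound holds for every fixed nonzero even convex penalty with a Lipschitz derivative. With $2^K$ cuts, it already holds for shortest paths. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm for general 0/1 polytopes improves the ratio $n^{1/4}$ by more than a polylogarithmic factor, even when all vertices are listed in the input. For the penalty $|t|^p$, the exponent is $(p-1)/p^2$. Finally, we construct networks on which every ridge parameter either distorts the optimal design or requires exponentially many unstrengthened ridge cuts.

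## 1. Introduction

Fixed charges, start-up costs and sparsity requirements all force a continuous variable to vanish unless a binary variable is switched on. Bertsimas, Cory-Wright and Pauphilet [2] treat such problems in a unified way. They add a big-$M$ or ridge regularizer, dualize the continuous problem, and solve the result by outer approximation and randomized rounding. Since a ridge term makes the dual strongly concave in the active coordinates, they recommend it against degeneracy, and they report that it helps on network design even when added artificially. They also suggest extending the framework to other regularizers.

In this work, we determine how far this approach can go on problems that are easy before regularization, so that all of the difficulty is due to the regularizer. We examine four possible improvements: more cuts, another regularizer, another algorithm, and a tuned ridge parameter.

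### 1.1. Problem Formulation and Main Contributions

Let $\mathcal V\subseteq\{0,1\}^n$ be nonempty, $\mathcal P=\operatorname{conv}\mathcal V$, $D>0$ and $c,d\in\mathbb R^n_+$. We study

$$
\mathrm{OPT}=\min_{z\in\{0,1\}^n,\ x\in D\mathcal P}\ c^\top z+d^\top x+\sum_{i=1}^n\omega(x_i)\quad\text{s.t.}\quad x_i=0\ \text{ if } z_i=0. \tag{1}
$$

The *regularizer* $\omega:\mathbb R\to[0,\infty]$ is even, closed and convex, with $\omega(0)=0$. Ridge regularization is $\omega(t)=t^2/(2\gamma)$. The natural big-$M$ regularizer is $0$ on $[-D,D]$ and $+\infty$ elsewhere.

> **Example 1.1.** Let $\mathcal V$ consist of the source–sink paths of an acyclic network with $n$ arcs. Then (1) routes $D$ units at minimum construction and flow cost. This is the running example of [2] with one source and one sink. Without regularization, it is a shortest path problem.

For $p>1$, put
$$\rho=(p-1)/p^2 .$$
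We make three contributions.

1. **The exact value of a budget of cuts.** For $\omega(t)=\lambda|t|^p$, with cuts strengthened by the bound $x_i\le D$, the Boolean relaxation has worst-case ratio $\Theta(n^\rho)$. The best $(en/K)^K$ cuts have worst-case ratio $\Theta((n/K)^\rho)$ (Theorems 3.2 and 3.4). For $2^K$ cuts, the lower bound holds on networks (Theorem 3.3).
2. **Optimality among all algorithms.** For rational $p$, rounding gives an $O(n^\rho)$-approximation whenever linear optimization over $\mathcal V$ is tractable. Under the randomized Exponential Time Hypothesis (ETH), the ratio $n^\rho/\log^{16}n$ cannot be achieved in polynomial time, even when $\mathcal V$ is an explicit list (Theorem 4.1).
3. **A separation for every $\gamma$.** On certain networks, each $\gamma$ either inflates the construction cost by a factor $\Omega(n^{1/9})$, or leaves a ratio $\Omega(n^{1/9})$ after $\exp(\Omega(n^{1/9}))$ of the unstrengthened ridge cuts of [2] (Theorem 3.5).

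With $\rho=1/4$, the lower bounds in the first two items hold for every fixed nonzero regularizer whose conjugate is strongly convex. Ridge therefore has the best exponent among the regularizers that remove degeneracy in this way. It has the worst exponent among powers, since $\rho$ is largest at $p=2$.

### 1.2. Background and Literature Review

**Relaxations and approximation.** The Boolean relaxation of a ridge-regularized problem is the perspective relaxation of [6]. The rounding guarantee in [2, Section 3.2] is additive and depends on the size of the dual solutions. For sparse regression, approximation algorithms are studied in [15], and a conditional barrier in terms of the condition number is proved in [11]. That problem is already hard without regularization.

The closest work on networks is by Chan et al. [3], who minimize effective resistance under a budget. They give an 8-approximation for unit costs and resistances, an $\Omega(n)$ integrality gap for general costs, and conditional $(2-\varepsilon)$-hardness for general resistances. Our rounding uses their idea of sampling paths from a fractional flow. For unsplittable requests with start-up and power costs, [5, 12] give ratios that depend on the cost coefficients. We are not aware of an earlier tight ratio for (1).

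**Lower bounds.** Hijazi, Bonami and Ouorou [10] showed that outer approximation can need exponentially many iterations. We determine, for our class, the bound available at each budget.

Our hardness proof passes through a covering problem related to Minimum $k$-Union and Minimum Monotone Satisfying Assignment; see [4, 9] for conjecture-based and parameterized hardness of those problems. It uses the free games of [1], subsampling [1, 7], a list-recoverable encoding in the spirit of [14], and random selection of tests as in [16].

### 1.3. Structure

Section 2 defines the cuts and our examples. Section 3 analyzes outer approximation, and Section 4 treats arbitrary algorithms. Appendix A contains the remaining proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, and $\mathbf 1_F$ for the incidence vector of $F$. The logarithm $\log$ is in base 2. Constants in the ratio bounds depend only on $p$.

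## 2. Framework and Examples

### 2.1. Cuts and Duality

For $\alpha\in\mathbb R^n$, define

$$
h(\alpha)=\min_{x\in D\mathcal P}(d+\alpha)^\top x,\qquad \omega_D^\star(a)=\max_{0\le t\le D}\{at-\omega(t)\}\ge 0,
$$

$$
L_\alpha(z)=c^\top z+h(\alpha)-\sum_{i=1}^n z_i\,\omega_D^\star(\alpha_i). \tag{2}
$$

If $(z,x)$ is feasible, then $\alpha_ix_i\le\omega(x_i)+z_i\omega_D^\star(\alpha_i)$, so its cost is at least $L_\alpha(z)$. We call $L_\alpha$ a *cut*. Up to the sign of $\alpha$, the cuts of [2] are (2) with the full conjugate $\omega^\star\ge\omega_D^\star$. Our cuts are at least as strong, so our lower bounds apply to theirs.

The best bound that a master problem can obtain from $N$ cuts is

$$
\mathrm{LB}_N=\sup_{\alpha^1,\dots,\alpha^N}\ \min_{z\in\{0,1\}^n}\ \max_{r\in[N]}L_{\alpha^r}(z).
$$

Define $\mathrm{LB}_N^+$ in the same way, but minimize only over those $z$ that admit a feasible $x$. This grants all feasibility cuts for free. We have $0\le\mathrm{LB}_N\le\mathrm{LB}_N^+\le\mathrm{OPT}$.

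**Proposition 2.1.** *With the natural big-$M$ regularizer, $\mathrm{LB}_1=\mathrm{OPT}=\min_{v\in\mathcal V}(c+Dd)^\top v$.*

*Proof.* For $\alpha=c/D$ we have $\omega_D^\star(\alpha_i)=c_i$, so $L_\alpha$ is constant and equal to the stated minimum. The solution $(z,x)=(v,Dv)$ attains it. ∎

For finite $\omega$ and $z\in[0,1]^n$, the relaxed cost is

$$
R(z)=c^\top z+\min\Big\{d^\top x+\sum_i z_i\omega(u_i):\ x\in D\mathcal P,\ u\in[0,D]^n,\ x_i=z_iu_i\ \ \forall i\Big\},
$$

with $\min\emptyset=+\infty$.

**Lemma 2.2.** *If $\omega$ is finite and $\mathcal C\subseteq[0,1]^n$ is nonempty, compact and convex, then $\min_{\mathcal C}R=\sup_\alpha\min_{\mathcal C}L_\alpha$.*

*Proof.* Dualizing the constraints $x_i=z_iu_i$ with multipliers $\alpha_i$ gives $L_\alpha(z)$. Since $(x,u)$ ranges over a compact convex set, Sion's minimax theorem yields $R(z)=\sup_\alpha L_\alpha(z)$. Moreover, $L_\alpha(z)$ is affine in $z$, and concave and continuous in $\alpha$. A second application proves the claim. ∎

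Thus $\mathrm{LB}_1$ is the value of the Boolean relaxation. The lemma also shows that each leaf of a branch-and-bound tree is worth one cut. A tree with $N$ leaves that uses the bound $R$ and arbitrary linear disjunctions on $z$ proves at most $\mathrm{LB}_N^+$.

### 2.2. A Regularization Assumption

**Assumption 2.3.** The regularizer has *order* $p>1$, meaning that $0<\sup_{t>0}\omega(t)/t^p<\infty$.

If $\omega^\star$ is $\gamma$-strongly convex, then $\omega^\star(a)\ge\gamma a^2/2$, and hence $\omega(t)\le t^2/(2\gamma)$. So every nonzero regularizer with a strongly convex conjugate, or equivalently a Lipschitz derivative, has order 2. Examples are the ridge penalty, the Huber penalty and $(|t|-M)_+^2$.

Under Assumption 2.3, there are positive rationals $\Lambda,\theta$ with $\omega(t)\le\Lambda t^p$ for all $t\geq0$ and $\omega(\theta)\ge\frac12\Lambda\theta^p$. Given an integer $G\ge8$, measure $x$ in units of $G\theta$ and costs in units of $\Lambda(G\theta)^p$. This does not change any ratio. By convexity, the rescaled regularizer satisfies

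$$
\omega(t)\le t^p\quad(t\ge0),\qquad \omega(t)\ge\tfrac12G^{1-p}\,t\quad(t\ge1/G). \tag{3}
$$

### 2.3. Examples: Gates and Blocks

We work in the units of (3). Let $\ell=\lceil G^p\rceil$, and let $U$ be the smallest even integer with $U^{p-1}\ge\ell$. Then $U\ge G$ and $U\ell=\Theta(G^{1/\rho})$.

A *gate–block instance* has $d=0$, $D\ge1$, and two kinds of coordinates. The *gates* form a set $A$ and have fixed cost 1. The remaining coordinates are *free*, with fixed cost 0, and are partitioned into blocks $B_b$ of size $\ell$. Each block has a nonempty family $\mathcal F_b$ of subsets of $A$, and

$$
\mathcal V=\{\mathbf 1_F+\mathbf 1_{B_b}:\ b\text{ a block},\ F\in\mathcal F_b\}.
$$

A point of $D\mathcal P$ takes a constant value $y_b$ on block $b$, called its *load*, and $\sum_by_b=D$. A set of gates *unlocks* $b$ if it contains a member of $\mathcal F_b$. In a feasible solution, only blocks unlocked by the open gates have positive load.

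> **Example 2.4.** If each block $b$ has its own gate, and that gate alone unlocks it, the instance is a network of parallel paths. Each path has one costly arc and $\ell$ free arcs.

**Lemma 2.5.** *The block cost $\ell\sum_b\omega(y_b)$ is*

*(a) at most $\kappa^{p-1}D$ if every load is at most $\kappa/U$;*

*(b) at least $DG/4$ if at most $DG/2$ loads are positive.*

*Proof.* In case (a), the cost is at most $\ell(\kappa/U)^{p-1}\sum_by_b$. In case (b), the loads below $1/G$ sum to at most $D/2$. By (3), the other loads cost at least $\ell\cdot\frac12G^{1-p}\cdot D/2$. ∎

The next lemma says that a cut is weak at any design that opens enough gates with large multipliers.

**Lemma 2.6.** *Fix $\alpha$ and an integer $K\ge1$, and let $T\neq\emptyset$ consist of the $|T|$ gates with the smallest $\alpha_i$. Suppose that $x\in D\mathcal P$ vanishes on $A\setminus T$ and that $\sum_{i\in T}x_i\le K$. If $z\in\{0,1\}^n$ opens all free coordinates and at least $K$ gates outside $T$, then*

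$$L_\alpha(z)\le c^\top z+K+\sum_{i\text{ free}}\omega(x_i).$$

*Proof.* Let $\tau=(\max_{i\in T}\alpha_i)_+$. Then

$$h(\alpha)\le\alpha^\top x\le K\tau+\sum_{i\text{ free}}\big(\omega_D^\star(\alpha_i)+\omega(x_i)\big).$$

Since $D\ge1$ and $\omega(1)\le1$, each gate $i\notin T$ has $\omega_D^\star(\alpha_i)\ge(\alpha_i-1)_+\ge\tau-1$. Substitute into (2), using this bound for $K$ open gates and $\omega_D^\star\ge0$ for the others. ∎

## 3. The Limits of Outer Approximation

### 3.1. An Upper Bound: Rounding by Sampling Vertices

In this subsection $\omega(t)=\lambda|t|^p$ with $\lambda>0$, and we rescale so that $D=\lambda=1$. A *relaxed point* is a pair $(z,x)$ with $x\in\mathcal P$ and $x_i\le z_i\le1$. Its cost is $d^\top x+\sum_ir_i$, where $r_i=c_iz_i+x_i^pz_i^{1-p}$, and $r_i=0$ if $z_i=0$.

**Lemma 3.1.** *Let $n\delta\ge B>0$, and let $(z,x)$ be a relaxed point of cost at most $B$. Suppose that $I=\{i:c_i>\delta,\ z_i<1\}$ satisfies $\sum_{i\in I}z_i\le\frac12$. Then $\mathrm{OPT}\le O\big((n\delta/B)^\rho\big)B$.*

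*Proof.* Put $t=(n\delta/B)^\rho\ge1$ and $j=\lceil t\delta^{-1/p}\rceil$. Write $x$ as the mean of a random vertex. This vertex vanishes on $I$ with probability at least $\frac12$. Conditioned on that event, its mean $x'$ satisfies $x'\le2x$. Let $y$ be the average of $j$ independent samples from the conditional distribution, and open the support of $y$. The expected linear cost is at most $2B$.

*Fixed costs.* Coordinates with $z_i=1$ cost at most $B$ in total, and coordinates in $I$ are never opened. Every other coordinate has $c_i\le\delta$ and is opened with probability at most $2jx_i$. We have $c_ix_i\le r_i$. The weighted arithmetic–geometric mean inequality also gives

$$c_i^{1-1/p}x_i=(c_iz_i)^{1-1/p}\,(x_i^pz_i^{1-p})^{1/p}\le r_i,$$

so $c_ix_i\le\delta^{1/p}r_i$. Since $j\le1+t\delta^{-1/p}$, these coordinates cost at most $2(1+t)B$ in expectation.

*Regularization costs.* The variable $jy_i$ is binomial with mean $jx_i'$. Rosenthal's inequality [13] states that such a variable has $p$th moment $O(jx_i'+(jx_i')^p)$. Hence

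$$\sum_i\mathbb E\,y_i^p=O\Big(\sum_ix_i^p+j^{1-p}\sum_ix_i\Big).$$

Now $\sum_ix_i^p\le B$, so $\sum_ix_i\le n^{1-1/p}B^{1/p}$ by Hölder's inequality. As $p\rho=1-1/p$,

$$j^{1-p}\sum_ix_i\le t^{1-p}(n\delta/B)^{1-1/p}B=tB.$$

The total expected cost is therefore $O(tB)$. ∎

**Theorem 3.2.** *Let $\omega(t)=\lambda|t|^p$ with $p>1$. Every instance of (1) satisfies:*

*(a) $\mathrm{OPT}\le O(n^\rho)\,\mathrm{LB}_1$;*

*(b) $\mathrm{OPT}\le O((n/K)^\rho)\,\mathrm{LB}_N$ for $K\in[n]$ and $N=\lfloor(en/K)^K\rfloor$.*

*Moreover, if $p$ and the data are rational and linear functions can be minimized over $\mathcal V$ in polynomial time, then a solution of expected cost $O(n^\rho)\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* If $0\in\mathcal V$, then $\mathrm{OPT}=0$. Otherwise $\sum_ix_i\ge1$ on $\mathcal P$, so $\mathrm{LB}_1\ge n^{1-p}$.

(a) Take an optimal relaxed point, $B=\mathrm{LB}_1$ and $\delta=2B$. Then $\sum_{i\in I}z_i\le c^\top z/\delta\le\frac12$, and Lemma 3.1 applies.

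(b) Fix $B>\mathrm{LB}_N$, and let $\delta=B/K$ and $H=\{i:c_i>\delta\}$. For each $T\subseteq H$ with $|T|<K$, let $\mathcal C_T$ be the face of $[0,1]^n$ on which $z=1$ on $T$ and $z=0$ on $H\setminus T$.

Suppose that $\min_{\mathcal C_T}R>B$ for all such $T$. Lemma 2.2 then gives, for each face, one cut that exceeds $B$ on it. Every remaining binary $z$ opens at least $K$ coordinates of $H$, so $L_0(z)\ge c^\top z>B$. We have used at most $1+\sum_{i<K}\binom ni\le N$ cuts, which contradicts $B>\mathrm{LB}_N$.

Some face therefore contains a relaxed point of cost at most $B$. There $z$ vanishes on $I$, and Lemma 3.1 gives $\mathrm{OPT}\le O((n/K)^\rho)B$. Let $B$ decrease to $\mathrm{LB}_N$.

For the last claim, constant-factor accuracy suffices in (a). The ellipsoid method finds such a relaxed point and writes $x$ as a convex combination of vertices [8, Chapter 6]. The number $j$ of samples is polynomial because $B\ge n^{1-p}$. ∎

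### 3.2. Matching Lower Bounds

We begin with the running example.

**Theorem 3.3.** *Let $\omega$ have order $p$. For all integers $K\ge1$ and $G\ge8$, there is a network of parallel paths with $n=\Theta(KG^{1/\rho})$ arcs such that*

$$\mathrm{OPT}\ \ge\ \frac{G}{4(17+2^{p-1})}\,\mathrm{LB}^+_{2^K}\ =\ \Omega\big((n/K)^\rho\big)\,\mathrm{LB}^+_{2^K}.$$

*Proof.* Take Example 2.4 with $KU$ paths and $D=K$. A solution either opens more than $KG/2$ gates or satisfies the hypothesis of Lemma 2.5(b). Hence $\mathrm{OPT}\ge KG/4$.

Fix $2^K$ cuts. For each cut $\alpha$, let $T_\alpha$ be the half of the gates with the smallest multipliers. Sending $2/U$ along each of the corresponding paths routes $K$ units, at block cost at most $2^{p-1}K$ by Lemma 2.5(a).

Open all free arcs, and open each gate independently with probability $8/U$. The number of open gates outside $T_\alpha$ has mean $4K$. By Chernoff's bound, it is below $K$ with probability at most $e^{-9K/8}$. Similarly, more than $16K$ gates are open with probability at most $e^{-8K/3}$. Since

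$$2^Ke^{-9K/8}+e^{-8K/3}<1,$$

some design avoids all these events. It opens a complete path, so it is feasible. By Lemma 2.6, every cut has value at most $16K+K+2^{p-1}K$ at this design. ∎

For fixed large $G$, closing the ratio below a prescribed constant thus takes $2^{\Omega(n)}$ cuts, however they are chosen. General polytopes also close the difference between the budgets $2^K$ and $(en/K)^K$.

**Theorem 3.4.** *Let $\omega$ have order $p$, let $K\in[n]$, and let $N=\lfloor(en/K)^K\rfloor$. Some instance with at most $n$ coordinates has $\mathrm{OPT}>0$ and $\mathrm{OPT}\ge\Omega((n/K)^\rho)\,\mathrm{LB}_N^+$.*

The proof is in Appendix A.1. Together with $\mathrm{LB}_1\le\mathrm{LB}_N\le\mathrm{LB}_N^+$, it shows that both parts of Theorem 3.2 are tight up to constants.

### 3.3. Merits of Ridge and Big-$M$ Regularization: Tuning $\gamma$

So far, the instance was chosen after the regularizer. In practice $\gamma$ is tuned to the instance, so we now fix the instance first.

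**Theorem 3.5.** *For every even $G\ge2$ and integer $m\ge1$, there is an acyclic network with $m(G^4+1)$ arcs and unregularized optimum $m$ on which ridge regularization behaves as follows.*

*(a) If $\gamma<\frac12$, every optimal solution has construction cost at least $Gm/2$.*

*(b) If $\gamma\ge\frac12$, any set of at most $\frac12\exp(m/(8G^4))$ unstrengthened ridge cuts*
$$c^\top z+h(\alpha)-\tfrac\gamma2\sum_iz_i\alpha_i^2,$$
*together with all feasibility cuts, proves a bound of at most $22\,\mathrm{OPT}/G$.*

The proof is in Appendix A.2. Taking $m=G^5$ gives the statement in the introduction, while one big-$M$ cut certifies the unregularized optimum. We do not claim that the exponent $1/9$ is optimal. The restriction to the cuts of [2] is necessary, because the strengthened cuts (2) tend to big-$M$ cuts as $\gamma\to\infty$.

## 4. A Lower Bound for All Efficient Algorithms

The networks above are easy to solve by inspection. We now show that, on general 0/1 polytopes, the exponent $\rho$ is not specific to cuts. The *size* of a 3SAT formula is its number of variables plus its number of clauses. Randomized ETH states that bounded-error algorithms need time $2^{\Omega(s)}$ on formulas of size $s$.

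**Theorem 4.1.** *Fix a rational $p>1$ and a regularizer of order $p$, and assume randomized ETH. No randomized polynomial-time algorithm, given (1) with $\mathcal V$ as an explicit list, returns with probability at least $2/3$ a solution of cost at most $(n^\rho/\log^{16}n)\,\mathrm{OPT}$ for all large $n$. This holds even if $d=0$ and $|\mathcal V|\le2^{\log^5n}$.*

### 4.1. Free Games

A *free game* $\mathcal G$ has disjoint question sets $X,Y$, an answer set $\Sigma$, and a predicate $V:X\times Y\times\Sigma^2\to\{0,1\}$. Its value is

$$\operatorname{val}(\mathcal G)=\max_{a:X\cup Y\to\Sigma}\ \mathbb E_{x,y}\,V(x,y,a(x),a(y)),$$

where $x$ and $y$ are independent and uniform. We use the following published result.

**Theorem 4.2** (Aaronson, Impagliazzo and Moshkovitz [1, Theorem 6 and Section 3.1]). *There are a constant $\varepsilon_0>0$ and a reduction, running in time $2^{\tilde O(\sqrt s)}$, from 3SAT formulas of size $s$ to explicit free games. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $1-\varepsilon_0$.*

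Let $\mathcal G[m]$ be the game obtained by drawing $m$ questions on each side, independently and uniformly. Repeated draws count as separate questions. We need subsampling with an exponential tail, which we prove in Appendix A.3 by the method of [7].

**Lemma 4.3.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ such that, if $m\ge C\ln^2(2|\Sigma|)$, then*
$$\Pr\big[\operatorname{val}(\mathcal G[m])>\operatorname{val}(\mathcal G)+\varepsilon\big]\le2e^{-m/C}.$$

### 4.2. A Gap for Unlocking Blocks

We apply Lemma 4.3 twice. The first application makes a winning strategy short. The second shows that short lists of answers rarely win a small random subgame.

**Proposition 4.4.** *Given a formula of size $s$, let $J=2^{\lceil s^{1/5}\rceil}$ and $G=2J$, with $U$ as in Section 2.3. In randomized time $2^{\tilde O(s^{9/10})}$, one can construct families $\mathcal F_1,\dots,\mathcal F_U$ of subsets of $A=[2J]$ such that:*

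*(a) if the formula is satisfiable, some set of at most $2s^3$ gates unlocks all blocks;*

*(b) otherwise, with probability $1-o(1)$, every set of at most $J$ gates unlocks fewer than $J$ blocks.*

*Proof.* Let $\mathcal G$ be the game of Theorem 4.2, and let $C$ be the constant of Lemma 4.3 for $\varepsilon=\varepsilon_0/4$. Assume that $s$ is large. The construction has three steps.

1. Draw $\mathcal G_1=\mathcal G[s^2]$.
2. For each question $u$ of $\mathcal G_1$ and each $a\in\Sigma$, form a *codeword* $W(u,a)\subseteq A$ from $s$ independent uniform draws.
3. Let $q=\lceil C\ln^2(2U)\rceil$. For each $b\in[U]$, draw an independent subgame $\mathcal G_1[q]$. For every assignment of answers to its $2q$ questions that wins all $q^2$ pairs, put the union of the corresponding codewords in $\mathcal F_b$.

Since $q=O(s^{2/5})$, step 3 enumerates $U|\Sigma|^{2q}=2^{\tilde O(s^{9/10})}$ assignments.

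If the formula is satisfiable, $\mathcal G_1$ has a strategy of value 1. The union of its $2s^2$ codewords unlocks every block, which proves (a).

Suppose that the formula is unsatisfiable. By Lemma 4.3, $\operatorname{val}(\mathcal G_1)\le1-3\varepsilon_0/4$ with probability $1-o(1)$.

There are $2s^2|\Sigma|\le2^{s/2}$ question–answer pairs. A fixed $S\subseteq A$ with $|S|\le J$ contains the codeword of each pair independently, with probability at most $2^{-s}$. It therefore contains the codewords of $J$ or more pairs with probability at most $2^{-sJ/2}$. There are at most $4^J$ sets $S$. So, with probability $1-o(1)$, each contains the codewords of fewer than $J$ pairs. Fix an outcome of steps 1 and 2 with both properties.

Fix $S$ with $|S|\le J$. Restrict each question $u$ to the answers $a$ with $W(u,a)\subseteq S$, adding an arbitrary answer if there is none. After renaming and repeating answers, this is a free game with $J\le U$ answers and value at most $1-3\varepsilon_0/4$.

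If $S$ unlocks $b$, then the $b$th subgame of this restricted game has value 1. By Lemma 4.3, this has probability at most $2e^{-q/C}\le1/U$. The subgames are independent, so $S$ unlocks at least $J$ blocks with probability at most $\binom UJU^{-J}\le1/J!$. Finally, $4^J/J!=o(1)$, which proves (b). ∎

### 4.3. Proof of Theorem 4.1

Apply Proposition 4.4. If some family is empty, the formula is unsatisfiable. Otherwise, form the gate–block instance with $D=1$. It has

$$n=2J+U\ell=\Theta(G^{1/\rho}),\qquad s^{1/5}\le\log n=O(s^{1/5}),\qquad |\mathcal V|\le2^{\tilde O(s^{9/10})}\le2^{\log^5n}.$$

In the original units, the demand is $G\theta$ and each gate costs $\Lambda(G\theta)^p$. We round this cost up to a rational number, at most doubling it.

If the formula is satisfiable, open the gates from part (a) and all free coordinates. Average one available vertex for each block. Each open gate contributes at most 2 in fixed cost and 1 in regularization, and the block cost is at most 1 by Lemma 2.5(a). Thus $\mathrm{OPT}\le7s^3$. With probability at least $2/3$, the supposed algorithm returns a solution of cost at most

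$$7s^3\,n^\rho/\log^{16}n=O(G/\log n)<G/4.$$

Such a solution opens at most $J$ gates. By Lemma 2.5(b), these gates unlock more than $G/2=J$ blocks.

Accept exactly when the returned gates have these two properties. By part (b), an unsatisfiable formula is accepted with probability $o(1)$. This decides 3SAT with bounded error in time $2^{o(s)}$, contradicting randomized ETH. ∎

## 5. Conclusion

For fixed-charge problems over 0/1 polytopes, a ridge term replaces an exact relaxation by one with worst-case ratio $\Theta(n^{1/4})$. Neither polynomially many cuts nor another fixed nonzero regularizer with a strongly convex conjugate improves this order. Under randomized ETH, no efficient algorithm improves the exponent.

These are worst-case statements, and they are consistent with the experiments of [2]. The instances of Section 4 are not networks and have quasi-polynomially many vertices. We leave open whether an algorithm tailored to directed networks can achieve a smaller exponent.

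## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 3.4: The Exact Budget of Cuts

Let $G\ge256$ be a power of 4. There is a constant $k_0\ge8$, depending only on $p$, such that $U\le G^{k/8}$ for all $k\ge k_0$. Fix such an integer $k$.

Take $D=1$, $|A|=kG^3$ gates, and $U$ blocks of size $k\ell$. The larger blocks multiply both bounds of Lemma 2.5 by $k$ and leave Lemma 2.6 unchanged. Each $\mathcal F_b$ consists of $G^k$ independent random sets, each formed by $k$ uniform draws from $A$. With positive probability, the following two properties hold together.

*(i) Every set of $|A|/\sqrt G$ gates unlocks all blocks.* The failure probability is at most

$$U\,2^{|A|}\,(1-G^{-k/2})^{G^k}\le\exp\big(2kG^3-G^{k/2}\big)<\tfrac12.$$

*(ii) Every set of $kG/8$ gates unlocks fewer than $G/2$ blocks.* A fixed set of this size contains each random set with probability at most $G^{-2k}$. It contains at least $G/2$ of them with probability at most $(UG^{-k})^{G/2}\le G^{-7kG/16}$. There are at most $(8eG^2)^{kG/8}\le G^{6kG/16}$ sets of this size, so the failure probability is below $\frac12$.

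Fix families satisfying (i) and (ii). By (ii) and Lemma 2.5(b), $\mathrm{OPT}\ge kG/8$.

Now fix at most $G^{k/4}$ cuts. For each cut, let $T_\alpha$ consist of the $|A|/\sqrt G$ gates with the smallest multipliers. By (i), we can average one vertex per block using only gates of $T_\alpha$. The resulting point has total gate weight at most $k$ and block cost at most $k$.

A uniform $2k$-subset of $A$ has more than $k$ elements in $T_\alpha$ with probability at most $\binom{2k}{k}G^{-k/2}<G^{-k/4}$. Hence some $2k$-subset has at least $k$ elements outside every $T_\alpha$. Open this subset, one member of $\mathcal F_1$, and all free coordinates. The design is feasible, and Lemma 2.6 bounds every cut by $3k+k+k$.

We have obtained an instance with $\Theta(kG^{1/\rho})$ coordinates, since $1/\rho\ge4$, on which $G^{k/4}$ cuts leave a ratio of at least $G/40$.

Given $n$ and $K$, set $k=\lceil\max(k_0,8/\rho)\rceil K$. Take the largest power $G$ of 4 for which the instance has at most $n$ coordinates, so that $G=\Theta((n/K)^\rho)$. If $n/K$ exceeds a suitable constant, then $G\ge256$ and

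$$G^{k/4}\ge(G^{2/\rho})^K\ge(en/K)^K,$$

as required. For bounded $n/K$, any instance with $\mathrm{OPT}>0$ suffices. ∎

### A.2. Proof of Theorem 3.5: A Separation for Every $\gamma$

Write $\lambda=1/(2\gamma)$ and $Q=2G^2$, and let $D=1$. The network has $m$ stages in series. Each stage consists of $G^2$ parallel paths of $G^2$ arcs each, together with a parallel *bypass* arc of flow cost $Q$. One arc on each path is a gate of fixed cost 1. All other costs are zero, so the unregularized optimum is $m$.

The problem separates over the stages, and we may open all arcs other than gates. With $j\ge1$ open gates and bypass flow $y$, the least cost of a stage is

$$j+\lambda G^2(1-y)^2/j+Qy+\lambda y^2. \tag{4}$$

If $j=0$, then $y=1$.

*(a) Suppose that $\lambda>1$.* Dualizing the demand constraint, the optimal flow cost of a stage with $j\ge0$ open gates is

$$\psi(j)=\max_{\pi\ge0}\Big\{\pi-\frac{j\pi^2}{4\lambda G^2}-\frac{(\pi-Q)_+^2}{4\lambda}\Big\}.$$

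Let $j+1\le G/2$, and let $\pi$ attain $\psi(j+1)$. Stationarity gives

$$\frac{(j+1)\pi}{2\lambda G^2}+\frac{(\pi-Q)_+}{2\lambda}=1.$$

One of the two terms is at least $\frac12$, so $\pi\ge2\lambda G$ or $\pi\ge Q+\lambda$. In either case $\pi^2>4\lambda G^2$. Therefore

$$\psi(j)\ge\psi(j+1)+\frac{\pi^2}{4\lambda G^2}>\psi(j+1)+1.$$

Opening another gate strictly lowers the cost. Every optimal solution thus opens at least $G/2$ gates per stage.

*(b) Suppose that $\lambda\le1$.* Put $\sigma=\max(1/G,\sqrt\lambda)\le1$. A stage with $y\ge\frac12$ costs at least $G^2$. Otherwise $j\geq1$, and (4) is at least $j+\lambda G^2/(4j)\ge\max(1,G\sqrt\lambda)$. Hence $\mathrm{OPT}\ge G\sigma m$.

Draw a design $z$ as follows. Open all arcs other than gates. Independently in each stage, with probability $\sigma$, open one uniformly random gate. The bypasses make $z$ feasible.

Fix a cut. Its value is $c^\top z+\sum_rY_r$, where

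$$Y_r=h_r(\alpha)-\sum_{i\text{ in stage }r}\frac{z_i\alpha_i^2}{4\lambda}$$

and $h_r(\alpha)$ is the shortest path length through stage $r$ under $d+\alpha$.

Split the gates of stage $r$ into a lower and an upper half by their multipliers. Let $\tau_r$ be the largest multiplier in the lower half, and let $t_r=\min(\tau_r,Q)$. Bound $h_r$ by routing one unit either evenly over the lower half or along the bypass. Applying $\alpha_ix_i\le\alpha_i^2/(4\lambda)+\lambda x_i^2$ to the arcs other than gates gives

$$Y_r\le t_r+2\lambda-\sum_{i\text{ an open gate of stage }r}\frac{\alpha_i^2}{4\lambda}.$$

If $t_r\le16\sigma$, then $Y_r\le18\sigma$, and we set $X_r=0$. Otherwise, let $\xi_r$ indicate that a gate in the upper half is open, which has probability $\sigma/2$. Since $\lambda\le\sigma^2$,

$$Y_r\le2\sigma+X_r,\qquad X_r=t_r(1-4\xi_r/\sigma).$$

With $w=t_r/Q\in(0,1]$, the inequality $1-e^{-w}\ge w/2$ yields

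$$\mathbb E\exp\Big(\frac{\sigma X_r}{4Q}\Big)=e^{\sigma w/4}\Big(1-\frac\sigma2(1-e^{-w})\Big)\le1.$$

The $X_r$ are independent, so

$$\Pr\Big[\sum_rY_r>19\sigma m\Big]\le\Pr\Big[\sum_rX_r>\sigma m\Big]\le e^{-\sigma^2m/(4Q)}\le e^{-m/(8G^4)}.$$

Also, $\Pr[c^\top z>3\sigma m]\le\frac13$ by Markov's inequality. A union bound gives a feasible design at which every cut has value at most $22\sigma m\le22\,\mathrm{OPT}/G$. ∎

### A.3. Proof of Lemma 4.3: Subsampling

Put $\eta=\varepsilon/6$ and $r=\lceil2\ln(2|\Sigma|)/\eta^2\rceil$. First sample only the left questions $x_1,\dots,x_m$, and call the resulting game $\mathcal G'$.

For an index tuple $I\in[m]^r$ and an answer tuple $\mathbf a\in\Sigma^r$, define a right strategy by

$$\beta_{I,\mathbf a}(y)\in\arg\max_{a'\in\Sigma}\ \frac1r\sum_{k=1}^rV(x_{I_k},y,\mathbf a_k,a'),$$

with a fixed rule for ties. Define also

$$\phi_{I,\mathbf a}(x)=\max_{a\in\Sigma}\ \mathbb E_y\,V(x,y,a,\beta_{I,\mathbf a}(y))\in[0,1].$$

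Fix optimal left answers for $\mathcal G'$. Choose $I$ uniformly, and let $\mathbf a$ consist of those answers at the indices in $I$. For each $y$ and $a'$, the average over $I$ estimates the average over $[m]$. By Hoeffding's lemma, the expected largest absolute error over $a'$ is at most $\sqrt{\ln(2|\Sigma|)/(2r)}\le\eta/2$. So, for some $I$, the strategy $\beta_{I,\mathbf a}$ loses at most $\eta$ compared with the best response. This shows that

$$\operatorname{val}(\mathcal G')\le\eta+\max_{I,\mathbf a}\ \frac1m\sum_{i=1}^m\phi_{I,\mathbf a}(x_i).$$

Now fix $(I,\mathbf a)$ and condition on the questions indexed by $I$. The remaining terms of the sum are independent, with mean at most $\operatorname{val}(\mathcal G)$. By Hoeffding's inequality, the average exceeds $\operatorname{val}(\mathcal G)+r/m+\eta$ with probability at most $e^{-2\eta^2m}$.

There are $(m|\Sigma|)^r$ pairs $(I,\mathbf a)$. For a large enough $C\ge\eta^{-2}$, the condition $m\ge C\ln^2(2|\Sigma|)$ implies $r/m\le\eta$. Using $\ln m\le\sqrt m$, it also implies $(m|\Sigma|)^r\le e^{\eta^2m}$. Hence $\operatorname{val}(\mathcal G')\le\operatorname{val}(\mathcal G)+3\eta$, except with probability $e^{-\eta^2m}$.

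Applying the same argument to the right questions of $\mathcal G'$ completes the proof. ∎
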